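# How Forgetful Can a Bandit Be? Regret versus Traceable Users in High Dimensional Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLIPHAT (Chakraborty, Roy and Basu, 2024) is a jointly differentially private algorithm for sparse linear contextual bandits. It forgets each episode after using it, but its episodes double, so its memory holds the raw records of up to half of its users. We prove that exposure on this scale is unavoidable. When the dimension $d$ is polynomially larger than the horizon $T$, every rate-optimal algorithm has an instance on which one snapshot of its memory, taken at a random time, identifies $\Omega(T)$ users with constant probability. We make no assumption on what the algorithm stores or how it chooses whom to forget. We also determine the whole trade-off. For sparsity $s$, Gaussian noise and sufficiently high dimension, the minimax regret of algorithms that never expose $m$ users at once is
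$$\Theta\Big(T\sqrt{\frac{s\log d}{m\log(eT/m)}}\Big).$$
An efficient, jointly private algorithm attains this rate by remembering only the users whose rewards surprise it. In lower dimensions our bounds match up to logarithmic factors.

## 1 INTRODUCTION

In a sparse linear contextual bandit (SLCB), a learner serves a stream of users. It sees a $d$-dimensional context for each action, chooses an action, and receives a noisy reward that depends on only $s\ll d$ coordinates. Sparsity allows regret of order $\sqrt{sT\log d}$, so learning is possible with far fewer users than features.

**Data Retention in SLCB.** Chakraborty, Roy and Basu (2024) study this problem under joint differential privacy (JDP). Their algorithm FLIPHAT is *forgetful*: it uses each episode once and then discards it. However, JDP constrains only the actions. The last episodes have length proportional to $T$, and their records sit unprotected in memory.

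*Example.* A health service recommends treatments from genomic data. Its recommendations are private, but one backup of its server leaks. Someone holding the records of a much larger population wants to know who was a patient. The service could try shorter episodes, summaries instead of records, or a small adaptively chosen sample. We ask whether any such redesign can succeed.

**Related Work: Privacy of the Internal State.** Pan-privacy (Dwork et al., 2010) requires the memory to protect *every* user. Cheu and Ullman (2021) show that pan-private selection needs $\Omega(\sqrt d)$ samples. Zhang et al. (2026) go through pan-privacy to prove an error bound $\Omega(\sqrt{sd}/(n\epsilon))$ for shuffle-private sparse regression. Bounds of this kind show that some user is unprotected at some time, but they do not count how many are unprotected at once.

Tracing attacks do count users (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015; Attias et al., 2024). They act on the final output, which in a sparse problem can be both accurate and private. Two questions remain.

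1. *How many users must be identifiable from the memory of a low-regret SLCB algorithm?*
2. *What is the best regret when that number is limited?*

**Contributions.**

1. *Tracing lower bound.* We turn any low-regret learner into an attack on its own memory (Theorem 3.1). FLIPHAT's linear number of exposed users is necessary for rate-optimal regret (Corollary 3.2).
2. *Algorithm and regret analysis.* We give a JDP algorithm, **S**elective **I**terative **F**orgetful **T**hresholding (SIFT), that exposes fewer than $m$ users.
3. *The exact trade-off.* The bounds match up to constants in high dimension, including the factor $\log(eT/m)$, and up to logarithms otherwise (Theorem 4.3).

## 2 PROBLEM FORMULATION

User $t\in[T]$ has a record $z_t=(x_a(t),y_a(t))_{a\in[K]}$, where
$$y_a(t)=x_a(t)^\top\beta^*+\zeta_a(t).$$
Records are i.i.d. The learner sees the contexts, plays $a_t$, and observes $y_{a_t}(t)$. Its regret is
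$$R(T)=\sum_t\big[\max_a x_a(t)^\top\beta^*-x_{a_t}(t)^\top\beta^*\big].$$

**Assumption 2.1.** Fix $K\ge2$, $\phi\ge1$, $\xi\ge2$, and a sufficiently large $C_0=C_0(K,\phi,\xi)$. For every arm:

- (a) *Boundedness:* $\|x_a\|_\infty\le1$ and $\mathbb E x_ax_a^\top\preceq\phi I$.
- (b) *Anti-concentration:* $\mathbb P(|x_a^\top v|\le h)\le\xi h$ for all $h>0$ and all $C_0s$-sparse unit vectors $v$.
- (c) *Sparsity:* $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1\le1$.
- (d) *Noise:* $\zeta_a$ is centered, $\sqrt2$-sub-Gaussian and independent of the contexts.

Let $\mathcal B$ be this class, and let $\mathcal B_G\subset\mathcal B$ be the subclass with standard Gaussian noise. This is FLIPHAT's setting without a margin condition, with two changes. Its Orlicz bound is weakened to (a). Its condition $\mathbb P((x^\top v)^2\le h)\le\xi h$ is replaced by (b), because averaging $v$ over a coordinate circle shows that this probability is $\Omega(\sqrt h)$ for some $v$.

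Throughout, $s\le\sqrt d$ and $d$ is sufficiently large. Constants may depend on $K,\phi,\xi$. We write
$$L=\log(dT),\qquad D=\log(eT/m).$$

**Memory and Tracing.** The learner's *state* $M_t$ is everything it keeps after round $t$, including any stored randomness. The pair $(a_t,M_t)$ is a randomized function of $t$, $M_{t-1}$ and what is observed in round $t$. The state may be arbitrarily large. The learner is $(\epsilon,\delta)$-JDP if, for each $\tau$, the actions $(a_t)_{t\ne\tau}$ are $(\epsilon,\delta)$-differentially private with respect to $z_\tau$.

A *tracer* receives a time $t$, a state $M$, and an unordered finite set $\mathcal R$ of records, called the registry. It accuses a random subset $\mathsf{Tr}(t,M,\mathcal R)\subseteq\mathcal R$. It may know the learner's code and the record distribution $P$.

**Definition 2.2 (Exposure).** A tracer is *$b$-sound* for $P$ if, for all $t$, $M$ and $\mathcal R$,
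$$\mathbb P_{z\sim P}\big(z\in\mathsf{Tr}(t,M,\mathcal R\cup\{z\})\big)\le e^{-b}.$$
A learner is *$(m,b)$-exposed* if there are an instance in $\mathcal B$ and a $b$-sound tracer for it such that
$$\mathbb P\big(\exists t\le T:\ |\mathsf{Tr}(t,M_t,\{z_1,\dots,z_t\})|\ge m\big)\ge1/300 .$$

Soundness prevents the tracer from accusing people merely because they appear in the registry.

**Connection with Prior Works on Bounded Memory.** Memory lower bounds count bits (Steinhardt and Duchi, 2015; Brown, Bun and Smith, 2022). One record already has $d$ coordinates, so needing $\Omega(d)$ bits does not imply exposing many people. Immorlica et al. (2024) limit the stored records and show that their choice can encode deleted data. Definition 2.2 counts the people who can be identified, in whatever form they are stored.

## 3 LOWER BOUNDS ON REGRET

**Theorem 3.1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $b\ge4L$, $1\le u\le\frac18\log d$, and $\log d\le m\le T\le c\,e^{-2u}d/\log d$. Put
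$$r=c\min\Big\{\frac1s,\ \frac{u}{\sqrt{mD\log d}},\ \frac{e^{-2u}}{T}\sqrt{\frac d{bD}}\Big\}.$$
Every learner with $\mathbb ER(T)<rT\sqrt s/6$ on all of $\mathcal B_G$ is $(m,b)$-exposed.

Moreover, add up to $e^{b/2}$ independent outsiders from the same population to the registry. Say that the tracer *succeeds* if it accuses at least $m$ users and no outsider. It succeeds at some time with probability at least $1/300$. At a uniformly random time in $[T]$, it succeeds with probability at least $m/(300T)$.

**Corollary 3.2.** For all $A\ge1$ and $\omega\in(0,1)$ there are $\alpha,C>0$ such that the following holds for large $d$. Suppose $Cs^2\log d\le T\le d^{1-\omega}$. Every learner with regret at most $A\sqrt{sT\log d}$ on $\mathcal B_G$ is $(\lceil\alpha T\rceil,d^{\omega/4})$-exposed. A snapshot at a uniformly random time succeeds with probability at least $\alpha/300$.

*Implications.* (i) No rate-optimal redesign of FLIPHAT exposes $o(T)$ users in this regime. This covers sketches, secret subsampling and data-dependent deletion. (ii) The users can be picked out of a population of size $\exp(d^{\Omega(1)})$ without a false accusation.

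*Proof Technique.* Run the learner on an instance that lacks one signal coordinate. For each coordinate $j$, imagine restarting it from the leaked state on synthetic users for whom $j$ is active. Let $Y_j$ be the probability that it then finds $j$. This use of a null past and a planted future comes from the hybrid argument of Cheu and Ullman (2021).

We score a set of records by the correlation of its likelihood ratios with $(Y_j)_j$. Adding newly arrived users nearly preserves the expected score. Yet the expected score starts at a constant, and every final score is negligible. So at some time, some set of at most $2m$ users scores noticeably higher than every set of fewer than $m$.

The tracer samples a set from a Gibbs distribution of the score, as in the exponential mechanism (McSherry and Talwar, 2007). Sampling avoids a union bound over sets in the soundness proof, which gives the right dependence on $d$. Details are in Appendix A.

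## 4 SIFT: ALGORITHM DESIGN & REGRET ANALYSIS

### 4.1 Algorithm Design

SIFT keeps FLIPHAT's greedy play and growing episodes. It takes one step of noisy iterative hard thresholding per episode (Jain, Tewari and Kar, 2014; Cai, Wang and Zhang, 2021).

We use three operators:

- $\mathsf{HT}_{s'}$ keeps the $s'$ coordinates of largest magnitude.
- $\Pi$ projects onto the unit $\ell_1$ ball.
- $\Gamma$ soft-thresholds a vector at its own $(k+1)$-th largest magnitude.

The constants $q,\bar\kappa$ and the integers $s',k=O(s)$ are fixed in Appendix B. Put
$$\mu=\sqrt{2(\epsilon+\log(1/\delta))}/\epsilon,\qquad R_0=C\sqrt L .$$

**Algorithm 1 (SIFT).**

1. Set $\theta=0$. Run $q$ episodes of each length $n=1,2,4,\dots$
2. In each round, play $a_t=\arg\max_a x_a(t)^\top\theta$. Put $x_t=x_{a_t}(t)$ and $w_t=y_{a_t}(t)-x_t^\top\theta$. Update a running sum $W$ as described below, and discard the record.
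3. At the end of the episode, form $\hat g$ and set $\theta\leftarrow\Pi(\mathsf{HT}_{s'}(\theta+\hat g/\bar\kappa))$. Erase everything else.

There are three ways to build $W$ and $\hat g$.

*Noisy.* Start $W$ at a draw from $\mathcal N(0,4dR_0^2\mu^2I)$, as in a pan-private counter. Add $x_t\,\mathsf{clip}_{R_0}(w_t)$ for every user. Set $\hat g=W/n$.

*Capped.* Start $W$ at zero. Add $x_t\,\mathsf{clip}_{R_0}(w_t)$ for the first $n'=\min(n,m-1)$ users only. Set $\hat g=(\Gamma(W)+Z)/n'$, where $Z\sim\mathcal N(0,32kR_0^2\mu^2I)$.

*Selective.* If $n<m$, act as the capped variant. Otherwise define $h$ by $\mathbb P(|\mathcal N(0,1)|>h)=m/(20n)$. Starting from zero, add $x_t\,\mathrm{sign}(w_t)$ for the first $m-1$ users with $|w_t|>h$. With $Z$ as above and $\varphi$ the standard normal density, set
$$\hat g=\frac{\Gamma(W)+Z}{2n\varphi(h)}.$$
Discarding small residuals is a known device in streaming regression (Berberidis, Kekatos and Giannakis, 2016).

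**Theorem 4.1.** Every variant is $(\epsilon,\delta)$-JDP. Suppose also that $b\ge4L$, $\epsilon\le b/2$ and $\delta\le10^{-3}T^{-2}$. Then the capped and selective variants are not $(m,b)$-exposed, and the noisy variant is not $(1,b)$-exposed.

### 4.2 Regret Analysis

**Theorem 4.2 (Regret bounds for SIFT).** On $\mathcal B$, the noisy variant satisfies $\mathbb ER(T)\lesssim\sqrt{sTL}+\mu L^2\sqrt{sd}$. If $CsL^3(s+\mu^2)\le m\le T$ for a large constant $C$, then
$$\mathbb ER(T)\lesssim T\sqrt{\frac{sL}m}\quad\text{(capped, on }\mathcal B),\qquad \mathbb ER(T)\lesssim T\sqrt{\frac{sL}{mD}}\quad\text{(selective, on }\mathcal B_G).$$

Let $R^*_{m,b}(T)$ be the infimum of $\sup_{\mathcal B_G}\mathbb ER(T)$ over all learners that are not $(m,b)$-exposed.

**Theorem 4.3 (Minimax regret).** Let $b\ge4L$ and $Cs^2L^3\le m\le T$.

(i) Fix $\omega\in(0,1)$. If $bT^2/m\le d^{1-\omega}$ and $d$ is large, then, with constants depending on $\omega$,
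$$R^*_{m,b}(T)\asymp T\sqrt{\frac{s\log d}{m\log(eT/m)}} .$$

(ii) Without that condition, and up to powers of $L$,
$$R^*_{m,b}(T)=\tilde\Theta\Big(\sqrt{sT}+\min\Big\{T\sqrt{s/m},\ \sqrt{sd/b}\Big\}\Big).$$
Part (ii) also holds with regret measured over all of $\mathcal B$.

We note two consequences.

1. *All or nothing.* Up to logarithms, regret $\sqrt{sT}$ can be had while exposing nobody if $d\lesssim bT$. Once $d$ is polynomially larger than $bT$, it requires exposing $\tilde\Omega(T)$ users.
2. *Joint privacy at no further cost.* The lower bound does not assume JDP. For $\epsilon\le1$ and $\delta\le10^{-3}T^{-2}$, the rate in (i) is still attained with $(\epsilon,\delta)$-JDP whenever $m\gtrsim sL^3\log(1/\delta)/\epsilon^2$.

## 5 CONCLUSION

Sparsity makes private actions cheap in high dimension, but it does not make private memory cheap. FLIPHAT's linear exposure is necessary for rate-optimal regret, and Theorem 4.3 gives the price of reducing it.

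Our tracer takes exponential time, and we have not optimized its success probability. Whether an efficient tracer exists against every learner is open. So are the exact logarithmic factors in Theorem 4.3(ii).

## A REGRET LOWER BOUND: DETAILS FROM SECTION 3

### A.1 Proof of Theorem 3.1

**Step 1: Hard instances.** Let $x$ be uniform on $[-1,1]^d$. Arm 1 has context $x$ and reward $y$. All other arms have context $-x$ and reward $-y$. A record is thus a pair $(x,y)$. For $S\subset[d]$ with $|S|=s$, take
$$\beta^*=r\mathbf 1_S,\qquad y=x^\top\beta^*+\zeta,\qquad \zeta\sim\mathcal N(0,1).$$
For every unit vector $v$, the density of $x^\top v$ is at most $1/\sqrt2$ (Ball, 1986). Hence these instances lie in $\mathcal B_G$. Their contexts also satisfy FLIPHAT's Orlicz bound.

**Step 2: Low regret yields a short list of coordinates.** Draw $S$ uniformly. By the regret hypothesis, some round $n+1\le T$ has expected regret below $r\sqrt s/6$. Let $\sigma x$, with $\sigma=\pm1$, be the context played in that round, and put $g(M_n)=\mathbb E[\sigma x\mid M_n]$. The function $g$ does not depend on $S$. Bessel's inequality gives $\|g\|_2^2\le1/3$.

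The variable $X=x^\top\beta^*$ has $\mathbb EX^2=r^2s/3$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge r\sqrt s/3$. The regret of the round is $\mathbb E|X|-r\,\mathbb E\sum_{j\in S}g_j$, so $\mathbb E\sum_{j\in S}g_j>\sqrt s/6$.

Put $f_j(M_n)=\mathbf 1\{g_j>1/(12\sqrt s)\}$. Then
$$\sum_{j\le d}f_j\le48s,\qquad \sum_{j\in S}g_j\le\frac{\sqrt s}{12}+\Big(\frac13\sum_{j\in S}f_j\Big)^{1/2}.\tag{1}$$
Jensen's inequality now gives $\mathbb E\sum_{j\in S}f_j>s/48$.

A uniform $S$ with a uniform element $j$ can be generated by drawing $S_0=S\setminus\{j\}$ first. Hence there is a set $S_0$ of size $s-1$ such that
$$\frac1N\sum_{j\in U}\mathbb E_{P_j}f_j(M_n)>\frac1{48}.\tag{2}$$
Here $U=[d]\setminus S_0$, $N=|U|\ge d/2$, and $P_j$ is the instance with $S=S_0\cup\{j\}$. By (1) and (2), $n\ge1$.

**Step 3: The instance on which we trace.** Let $P_0$ be the instance
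$$y=r\,x^\top\mathbf 1_{S_0}+w,\qquad w=rx'+\zeta,$$
where $x'$ is an independent, unobserved uniform variable on $[-1,1]$. Then $P_0\in\mathcal B$. All probabilities below are under $P_0$. The likelihood ratio of $P_j$ to $P_0$ is
$$\ell_j(z)=\frac{\varphi(w-rx_j)}{\mathbb E_{x'}\varphi(w-rx')}.$$
It has two properties.

**(L1)** Given $w$, the variables $\ell_j$ for $j\in U$ are independent with mean one. Each $\log\ell_j$ lies in an interval of length $\rho(z)=2r(|w|+1)$. This holds because $x$ is independent of $w$, and $\log\ell_j$ equals $rx_jw-r^2x_j^2/2$ plus a function of $w$.

**(L2)** For $p\ge1$, $\mathbb E\ell_j^p\le e^{2p(p-1)r^2}$. Indeed, by convexity of $v\mapsto v^{1-p}$,
$$\mathbb E\ell_j^p\le\mathbb E_{x_j,x'}\int\varphi(w-rx_j)^p\varphi(w-rx')^{1-p}\,dw=\mathbb E\,e^{p(p-1)r^2(x_j-x')^2/2}.$$

For a set $H$ of records, put $\Lambda_j(H)=\prod_{z\in H}\ell_j(z)$. For $t\le n$, let $Y_{j,t}\in[0,1]$ be the expected value of $f_j(M_n)$ when the learner restarts from $M_t$ and receives fresh records from $P_j$. This is a function of $M_t$ alone.

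Let $\mathcal F_t$ be generated by the records and states up to time $t$. The Markov property and a change of measure give
$$\mathbb E\big[\Lambda_j(\{z_{t+1},\dots,z_{t'}\})\,Y_{j,t'}\mid\mathcal F_t\big]=Y_{j,t}\qquad(t<t'\le n).\tag{3}$$

**Step 4: The tracer and its soundness.** Set
$$B=e^{2u},\qquad\lambda=288r^2mD,\qquad\gamma=\frac m{1200T},\qquad\eta=6000\,bT .$$
For sufficiently small $c$, the hypotheses give
$$\lambda\le\frac{u^2}{2\log d},\qquad\frac{\eta^2B^2\lambda}{8N}\le mb,\qquad\frac{BTD}N\le10^{-4}.\tag{4}$$
Define a score and a penalty by
$$G_t(H)=\frac1N\sum_{j\in U}\min\{\Lambda_j(H),B\}\,Y_{j,t},\qquad \mathrm{pen}(z)=b+\frac{\eta^2B^2\rho(z)^2}{8N}.$$
For $t\le n$, the tracer outputs $H\subseteq\mathcal R$ with probability proportional to
$$\mathrm{wt}(H)=\exp\Big(\eta G_t(H)-\sum_{z\in H}\mathrm{pen}(z)\Big).$$
For $t>n$, it accuses nobody.

Fix the state, the registry $\mathcal R$, and $H\subseteq\mathcal R$. Draw a fresh $z\sim P_0$ and condition on its $w$. By (L1), $G_t(H\cup\{z\})-G_t(H)$ is a sum of $N$ independent terms.

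Each term has nonpositive mean, because $\min\{\cdot,B\}$ is concave. Each has range at most $B\rho(z)/N$, because $v\mapsto\min\{e^v,B\}$ is $B$-Lipschitz. Hoeffding's lemma therefore gives $\mathbb E\,\mathrm{wt}(H\cup\{z\})\le e^{-b}\,\mathrm{wt}(H)$. Consequently
$$\mathbb P(z\text{ is accused})\le\frac{\sum_{H\subseteq\mathcal R}\mathbb E\,\mathrm{wt}(H\cup\{z\})}{\sum_{H\subseteq\mathcal R}\mathrm{wt}(H)}\le e^{-b}.$$

**Step 5: A good event.** Let $\mathcal E$ be the event that every set $H$ of at most $2m$ of the $T$ users satisfies
$$\sum_{z\in H}\rho(z)^2\le\lambda,\qquad\#\{j\in U:\Lambda_j(H)>e^u\}\le7mD,\qquad\sum_{j\in U}\min\{\Lambda_j(H),B\}\le3N.\tag{5}$$
We show that $\mathbb P(\mathcal E^c)\le3d^{-4}$. There are at most $e^{2mD}$ such sets.

For the first inequality, note that $\rho^2\le8r^2(\zeta^2+4)$ and $\mathbb Ee^{\zeta^2/4}=\sqrt2$. Thus $\sum_H\zeta^2>28mD$ has probability at most $2^me^{-7mD}$ for each $H$. By a union bound, the first inequality fails for some $H$ with probability at most $e^{-4mD}$.

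Now condition on values $w_1,\dots,w_T$ for which it holds. For fixed $H$, the $\Lambda_j(H)$ are independent with mean one. Since $\log\Lambda_j(H)$ has nonpositive mean, Hoeffding's inequality and (4) give
$$\mathbb P(\Lambda_j(H)>e^u)\le e^{-2u^2/\lambda}\le d^{-4}.$$

For independent $X_j\in[0,1]$ we have $\mathbb Ee^{\sum X_j}\le e^{2\sum\mathbb EX_j}$. Hence $\sum X_j\le2\sum\mathbb EX_j+6mD$, except with probability $e^{-6mD}$. Apply this to $X_j=\mathbf 1\{\Lambda_j(H)>e^u\}$ and to $X_j=\min\{\Lambda_j(H),B\}/B$. With (4), this gives the other two inequalities in (5). The total failure probability is at most $3e^{-4mD}\le3d^{-4}$.

**Step 6: Adding new users nearly preserves the score.** Fix a residue $o$ modulo $m$. Let $t_1<\dots<t_{J-1}$ be the elements of $[n-1]$ congruent to $o$, and put $t_0=0$ and $t_J=n$. The gaps are at most $m$, and $J\le3T/m$.

Let $I_i$ be the set of users arriving in $(t_{i-1},t_i]$. Let $H_i$ maximize $G_{t_i}$ among sets of fewer than $m$ of the first $t_i$ users, with ties broken by a fixed rule. Write
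$$V_i=G_{t_i}(H_i),\qquad V_i^+=G_{t_i}(H_{i-1}\cup I_i).$$

Take $p=1+4(\log d)/u$ in (L2). Since $mr^2\le u^2/(576\log d)$,
$$\mathbb E\big[\Lambda_j(I_i)\mathbf 1\{\Lambda_j(I_i)>e^u\}\big]\le e^{-(p-1)u+2p(p-1)mr^2}\le d^{-3}.$$
If $\Lambda_j(H_{i-1})\le e^u$, then
$$\min\{\Lambda_j(H_{i-1}\cup I_i),B\}\ge\Lambda_j(H_{i-1})\,\Lambda_j(I_i)\,\mathbf 1\{\Lambda_j(I_i)\le e^u\}.$$
Every other $j$ contributes at most $B/N$ to $V_{i-1}$. So (3) gives
$$\mathbb E[V_i^+\mid\mathcal F_{t_{i-1}}]\ge V_{i-1}-\mathrm{loss}_i,\qquad \mathrm{loss}_i=\frac BN\#\{j:\Lambda_j(H_{i-1})>e^u\}+e^ud^{-3}.\tag{6}$$
By Step 5, $\mathbb E\,\mathrm{loss}_i\le8BmD/N$. By (4), $\sum_i\mathbb E\,\mathrm{loss}_i\le24BTD/N\le1/400$.

**Step 7: At some time no small set suffices.** Let $i^*$ be the first $i\in[J-1]$ with $V_i^+>V_i+\gamma$. Put $i^*=J$ if there is none. The event $\{i^*\ge i\}$ belongs to $\mathcal F_{t_{i-1}}$. Summing (6) up to $i^*$ therefore gives
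$$-\frac1{400}\le\mathbb E\sum_{i=1}^{i^*}(V_i^+-V_{i-1})\le\mathbb EV_{i^*}^+-\mathbb EV_0+J\gamma .$$
We have $\mathbb EV_0>1/48$ by (2), and $J\gamma\le1/400$. Hence $\mathbb EV_{i^*}^+\ge1/48-1/200$.

On the other hand, $V_{i^*}^+\le B$ always, and $V_{i^*}^+\le3$ on $\mathcal E$. Since $Y_{j,n}=f_j(M_n)$, (1) gives $V_J^+\le48sB/N\le96d^{-1/4}$. Thus
$$\mathbb EV_{i^*}^+\le3\,\mathbb P(i^*<J,\ \mathcal E)+96d^{-1/4}+3Bd^{-4}.$$
For large $d$ we conclude that
$$\mathbb P(i^*<J,\ \mathcal E)\ge1/200.\tag{7}$$

**Step 8: The tracer succeeds.** On the event in (7), run the tracer at time $t_{i^*}$. Note that $\eta\gamma=5mb$. By (4) and (5),
$$\mathrm{wt}(H_{i^*-1}\cup I_{i^*})\ge\exp(\eta V_{i^*}+5mb-2mb-mb).$$
The sets consisting of fewer than $m$ users and no outsider have total weight at most $\exp(\eta V_{i^*}+mD)$. Since $D\le b$, the tracer outputs one of them with probability at most $e^{-mb}$.

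By soundness, the probability that any outsider is ever accused is at most $Te^{-b/2}\le d^{-2}$. So, with probability at least $1/300$, the tracer succeeds at some time congruent to $o$.

This holds for each of the $m$ residues. The expected number of successful times is therefore at least $m/300$, which gives the claim for a uniformly random time. ∎

### A.2 Proof of Corollary 3.2

Take $u=\frac\omega{16}\log d$, $b=d^{\omega/4}$ and $m=\lceil\alpha T\rceil$. For $C\ge1/\alpha$ and large $d$, the hypotheses of Theorem 3.1 hold, and
$$\frac{rT\sqrt s}{\sqrt{sT\log d}}\ge c\min\Big\{\sqrt C,\ \frac{\omega}{16\sqrt{2\alpha\log(e/\alpha)}},\ \frac{d^{\omega/4}}{\sqrt{D\log d}}\Big\}.$$
The right side exceeds $6A$ when $\alpha$ is small and $C,d$ are large. ∎

## B PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

Gaussian noise whose standard deviation is $\mu$ times the $\ell_2$ sensitivity gives $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-privacy, where $\varrho=1/(2\mu^2)$ (Bun and Steinke, 2016). For our $\mu$, the first parameter is at most $\epsilon$.

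Fix a user $\tau$ and condition on the run before that user's episode. Changing $z_\tau$ removes at most one term of $W$ and inserts at most one. So $W$ moves by at most $2R_0$ in $\ell_\infty$.

The map $\Gamma$ has $k$-sparse values and is 2-Lipschitz in $\ell_\infty$. Hence $\Gamma(W)$ moves by at most $4R_0\sqrt{2k}$ in $\ell_2$. Thus $\hat g$ is $(\epsilon,\delta)$-private in every variant. In the noisy variant, each single intermediate value of $W$ is private as well.

Other users' actions, and all states from the end of the episode onward, depend on $z_\tau$ only through $\hat g$. This proves JDP.

Now fix a $b$-sound tracer and $\tau\le t$. There are two cases in which we bound the probability that $\tau$ is accused at time $t$.

- *The episode of $\tau$ has ended, or the variant is noisy.* Then $M_t$ is private with respect to $z_\tau$. Compare it with the state from a run in which $z_\tau$ is resampled, keeping the registry fixed. This bounds the probability by $e^{\epsilon-b}+\delta$.
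- *The episode is in progress, and $\tau$ contributed no term to $W$.* On this event, $M_t$ equals the state of a run that skips user $\tau$. That state is independent of $z_\tau$. So this event and an accusation occur together with probability at most $e^{-b}$.

A union bound over $(\tau,t)$ gives total probability at most $T^2(e^{-b/2}+\delta)<1/300$. Outside that event, nobody is accused in the noisy variant. In the other variants, only the at most $m-1$ current contributors to $W$ can be accused. ∎

### B.2 Proof of Theorem 4.2

Write $\Delta=\beta^*-\theta$, so that $|x_t^\top\Delta|\le2$. For an episode of length $n$, define
$$E(n)=\begin{cases}\sqrt{L/n}+\mu L\sqrt d/n&\text{noisy,}\\ \sqrt{L/n'}+\mu L\sqrt s/n'&\text{capped, or selective with }n<m,\\ \sqrt{L/(m\log(en/m))}&\text{selective with }n\ge m.\end{cases}$$
Under the hypotheses, $E(1)\ge1$ and $E(n/2)\le4E(n)$.

**Step 1: Design matrices.** Let $\Sigma=\mathbb E[\psi\,x_tx_t^\top\mid\theta]$ for any weight $\psi\in[e^{-2},e]$. A union bound over the arms gives $\mathbb P(|x_t^\top v|\le1/(2K\xi))\le1/2$ for $C_0s$-sparse unit vectors $v$. For these $v$,
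$$v^\top\Sigma v\ge\underline\kappa:=\frac1{8e^2K^2\xi^2},\qquad\text{and also}\qquad\Sigma\preceq\bar\kappa I,\quad\bar\kappa:=eK\phi .$$
Put
$$\chi=\underline\kappa/\bar\kappa,\qquad s'=s+\lceil16s/\chi^2\rceil,\qquad k=\lceil48s'/\chi^2\rceil .$$
Choose $q$ so that $(1-\chi/2)^q\le1/8$. The constant $C_0$ is chosen so that $C_0s\ge3s'$.

**Step 2: Gradient error.** We claim that, except with conditional probability $O((dT)^{-2})$,
$$\|\hat g-\Sigma\Delta\|_\infty\le\bar\kappa\|\Delta\|_2/\sqrt k+CE(n)\tag{8}$$
for a matrix $\Sigma$ as in Step 1. In selective episodes with $n\ge m$ we assume $h\|\Delta\|_1\le1$, which Step 4 verifies.

The first term accounts for $\Gamma$, which is positively homogeneous. It changes each coordinate of a vector $v$ by at most the $(k+1)$-th largest magnitude of $v$. That magnitude is at most $\|\Sigma\Delta\|_2/\sqrt k+\|v-\Sigma\Delta\|_\infty$.

For the clipped sums, take $\psi=1$. With the stated probability no clipping occurs. The unclipped terms have mean $\Sigma\Delta$ and $O(1)$-sub-Gaussian coordinates. Sub-Gaussian tail bounds for their sum and for the added noise give (8).

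For the selective sums, Gaussian tail bounds give $h\ge1$ and $h^2\asymp\log(en/m)$. We use Mills' inequalities
$$h\le\frac{\varphi(h)}{\mathbb P(\zeta>h)}\le h+\frac1h,$$
and the fact that the middle ratio increases in $h$. For $|v|\le1/h$ they give
$$\mathbb P(|v+\zeta|>h)\le\frac{e^2m}{20n},\qquad 2n\varphi(h)\ge\frac{mh}{20}.$$
So at most $m-1$ users qualify, except with probability $e^{-\Omega(m)}$. Moreover,
$$\mathbb E\big[\mathrm{sign}(v+\zeta)\mathbf 1\{|v+\zeta|>h\}\big]=\int_{h-v}^{h+v}\varphi=2\varphi(h)\,\psi(v)\,v,\qquad\psi(v)\in[e^{-2},e].$$
The uncapped sum therefore has mean $2n\varphi(h)\Sigma\Delta$, with weight $\psi(x_t^\top\Delta)$. In each coordinate its terms are bounded by one and have total variance at most $m$. Bernstein's inequality bounds its $\ell_\infty$ deviation by $C\sqrt{mL}$. Also $\|Z\|_\infty\lesssim\mu L\sqrt s\le\sqrt{mL}$. Dividing by $2n\varphi(h)$ gives (8).

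**Step 3: Contraction.** Let $v=\theta+\hat g/\bar\kappa$, and let $Q$ index its $s'$ coordinates of largest magnitude. Put $I=Q\cup\mathrm{supp}\,\theta\cup\mathrm{supp}\,\beta^*$. The projection $\Pi$ does not enlarge supports, so $|I|\le3s'$. Step 1 and (8) give
$$\|v_I-\beta^*\|_2\le(1-\chi+\chi/4)\|\Delta\|_2+C\sqrt s\,E(n).$$

At most $s$ coordinates of $\mathrm{supp}\,\beta^*$ lie outside $Q$. At each of them, $|v_j|$ is no larger than at any of the at least $s'-s$ coordinates of $Q\setminus\mathrm{supp}\,\beta^*$. Hence
$$\|v_Q-\beta^*\|_2\le\Big(1+\sqrt{\tfrac s{s'-s}}\Big)\|v_I-\beta^*\|_2\le(1+\chi/4)\|v_I-\beta^*\|_2 .$$
Since $\Pi$ is nonexpansive, the next error satisfies
$$\|\Delta^+\|_2\le(1-\chi/2)\|\Delta\|_2+C\sqrt s\,E(n).\tag{9}$$

**Step 4: Summing over episodes.** Suppose (9) held in all earlier episodes. Each doubling of $n$ contracts old errors by a factor of at least 8 and decreases $E$ by a factor of at most 4. Unrolling (9) gives
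$$\|\Delta\|_2\le C_1\sqrt s\,E(n)$$
in the current episode. Here $C_1$ does not depend on the large constant in the hypothesis on $m$.

In a selective episode with $n\ge m$, this yields $h\|\Delta\|_1\lesssim C_1s\sqrt{L/m}$, which is at most one by that hypothesis. This verifies the assumption in Step 2 and closes the induction.

Greedy play has regret at most $2\max_a|x_a^\top\Delta|$ per round. Its expectation is at most $2\sqrt{K\phi}\,\|\Delta\|_2$. The failure events contribute $O(1)$ in total. Therefore
$$\mathbb ER(T)\lesssim\sqrt s\sum_{n=2^l\le T}nE(n).$$

For the noisy variant, this is $O(\sqrt{sTL}+\mu L^2\sqrt{sd})$. For the other two, episodes with $n<m$ contribute
$$O(\sqrt{sLm}+\mu sL^2)=O(\sqrt{sLm})=O\big(T\sqrt{sL/(mD)}\big).$$
The remaining terms grow geometrically. They sum to $O(T\sqrt{sL/m})$ in the capped variant and to $O(T\sqrt{sL/(mD)})$ in the selective variant. ∎

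### B.3 Proof of Theorem 4.3

For the upper bounds, take $\epsilon=b/2$ and $\delta=10^{-3}T^{-2}$. Then $\mu^2\le12/b$, and Theorems 4.1 and 4.2 apply. In case (i) we have $T\le d$, so $L\le2\log d$.

For the lower bound in (i), apply Theorem 3.1 with $u=\frac\omega8\log d$. Its hypotheses hold for large $d$, because $T\le d^{1-\omega}$. The third entry in the minimum defining $r$ is at least $d^{\omega/4}/\sqrt{mD}$. The first is at least $\sqrt{\log d/m}$. Hence $r\gtrsim\omega\sqrt{\log d/(mD)}$, as required.

For (ii), we first recover the usual non-private lower bound. Steps 1–3 of Appendix A.1 are valid for $r=\sqrt{\log d/(16T)}\le1/s$. By Cauchy–Schwarz, (L2) and (1), the left side of (2) is at most
$$e^{2Tr^2}\sqrt{48s/N}\le10d^{-1/8}<1/48.$$
So every learner has worst-case regret $\Omega(\sqrt{sT\log d})$.

If $T\le ce^{-2}d/\log d$, Theorem 3.1 with $u=1$ supplies the other term, up to a factor $O(L)$. Otherwise $\sqrt{sd/b}\lesssim\sqrt{sT}$, and the non-private bound suffices. ∎
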